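# Upper and Lower Log-Determinant Bounds for Constraint Aggregation in Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The constraint aggregation method of Ermoliev, Kryazhimskii and Ruszczyński solves a feasible convex program over a compact set through subproblems with one surrogate inequality. After $k$ subproblems its constraint violation is of order $k^{-1/2}$. We give a parameter-free rule for the aggregation coefficients which uses the same subproblems, needs no constraint qualification, and keeps the objective at or below the optimal value. It brings the Euclidean norm of the violation below $\epsilon$ within $7\Gamma+1$ subproblems, where $\Gamma$ is a log-determinant depending only on $\epsilon$ and on the set of values of the constraint functions. The price is more work between subproblems, including a sign-constrained quadratic program when inequalities are present.

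For every symmetric convex compact set of constraint values we prove a lower bound of the same form, up to absolute constants and one additive logarithm. It holds for deterministic methods which see the objective and the constraints only through the subproblems. For linear equations, both bounds are extended to any number of surrogate constraints per subproblem.

**Key words:** Convex optimization, constraint aggregation, surrogate constraints, cutting planes, lower complexity bounds.

## 1 Introduction

This paper concerns the number of aggregated subproblems needed to solve the problem

$$\min f(x) \tag{1.1}$$

$$h_j(x)\le 0,\quad j=1,\dots,m_1,\qquad h_j(x)=0,\quad j=m_1+1,\dots,m, \tag{1.2}$$

$$x\in X. \tag{1.3}$$

Here $f$ and $h_1,\dots,h_{m_1}$ are finite convex functions on $\mathbb R^n$, the remaining $h_j$ are affine, and $X$ is convex and compact. Either group of constraints may be absent. The problem is assumed feasible, and its optimal value is $f^*$. We put $h=(h_1,\dots,h_m)$ and

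$$S=\{s\in\mathbb R^m:\ s_j\ge0,\ j=1,\dots,m_1\}.$$

The Euclidean norm is $|\cdot|$, and $z^+$ is the projection of $z$ onto $S$. Thus $h^+(x)=(h(x))^+$ is the vector of constraint violations. Let $K=\max_{x\in X}|h(x)|^2$.

Ermoliev, Kryazhimskii and Ruszczyński [6] approach (1.1)-(1.3) through the relaxations

$$\min\{f(u):\ \langle s,h(u)\rangle\le0,\ u\in X\},\qquad s\in S. \tag{1.4}$$

They take $s=h^+(x^k)$, where $x^k$ is an average of earlier solutions. Their convergence theorem, in its quantitative form [6, Theorems 5.1, 7.2 and 7.5], gives for suitable stepsizes

$$f(x^k)\le f^*,\qquad |h^+(x^k)|^2\le\frac{2K}{k+1}. \tag{1.5}$$

The resulting order $\epsilon^{-2}$ is shared by multiplicative weights methods [1], and it is unavoidable for some problems with many constraints [9]. Faster methods for smooth problems [5, 21] use gradients and proximal subproblems, which (1.4) does not provide.

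A second way to choose $s$ is to run a cutting plane method [10, 19, 20] in the space of multipliers and to recover a primal point from an accuracy certificate [8, 13]. The number of steps is then proportional to $m$ and logarithmic in $1/\epsilon$. Rodomanov and Nesterov [16] combine the subgradient and ellipsoid methods. Obozov and Gasnikov [15] determine the exact transition between the two regimes for the separation problem; in our notation its order is $m\ln(1+K/(m\epsilon^2))$. Gladin [7] replaces the dimension by the number of directions discovered during the run. For Lipschitz minimization with more general sets of subgradients, bounds in terms of fat-shattering dimensions are given in [2].

We describe the cost of aggregation by one quantity which takes the whole shape of $h(X)$ into account. For a non-empty compact $W\subset\mathbb R^m$ and $\epsilon>0$ let

$$\Gamma(W,\epsilon)=\sup\ \ln\det\Big(I+\epsilon^{-2}\sum_i\theta_i\,w^i(w^i)^T\Big), \tag{1.6}$$

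where the supremum is over finite families $w^i\in W$ and weights $\theta_i\ge0$ with sum 1. Determinants of this kind are familiar in learning theory [3, 18]. Our procedure is given neither $h(X)$ nor $\epsilon$, and it guarantees

$$f(x^k)\le f^*,\qquad |h^+(x^k)|<\epsilon\quad\text{for all } k>7\,\Gamma(h(X),\epsilon).$$

When $h(X)$ is a ball centered at zero, this is the order found in [15]. For other shapes it can be much smaller. Suppose that $m$ is very large and that, for every $r$, the set $h(X)$ lies within $O(r^{-\alpha})$ of an $r$-dimensional subspace. Then (1.5) gives the order $\epsilon^{-2}$, and paying for every direction in which $h(X)$ extends beyond $\epsilon$ gives $\epsilon^{-1/\alpha}$. We obtain $\epsilon^{-2/(1+2\alpha)}$, which is smaller than both for every $\alpha>0$.

In section 2 we state the procedure, and in section 3 we prove the main estimate. Section 4 derives explicit rates from it. Section 5 contains a lower bound in terms of $\Gamma$ for deterministic aggregation methods, for every symmetric convex compact $W$ and every division of (1.2) into inequalities and equations. In section 6 we allow several surrogate constraints per subproblem and obtain upper and lower bounds for problems with linear equations. Section 7 gives the rate of convergence of dual values when multipliers exist.

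## 2 The basic iterative procedure

After $k$ iterations the procedure holds points $u^i\in X$, their constraint values $w^i=h(u^i)\neq0$, two sets of positive weights $p_i$ and $\lambda_i$, $i=1,\dots,k$, and a vector $y\in\mathbb R^m$. At the start the lists are empty and $y=0$. The following quantities are always computed from the current data:

$$H=I+\sum_i\lambda_iw^i(w^i)^T,\qquad \|z\|=\langle z,H^{-1}z\rangle^{1/2}, \tag{2.1}$$

$$\sigma_i=\lambda_i\|w^i\|^2,\qquad \rho_i=\frac{p_i}{\lambda_i\|w^i\|}. \tag{2.2}$$

Note that $p_i^2=\rho_i^2\lambda_i\sigma_i$. Iteration $k=1,2,\dots$ has five steps.

**Step 1.** Put $g=y+\sum_{i<k}\rho_i^{-2}p_iw^i$ and

$$s^k=\arg\min_{s\in S}\Big[\tfrac12\langle s,Hs\rangle-\langle g,s\rangle\Big],\qquad v=Hs^k-g. \tag{2.3}$$

**Step 2.** Find a solution $u^k$ of (1.4) with $s=s^k$ and put $w=h(u^k)$. If $w=0$, stop: $u^k$ is optimal. Otherwise put $a=\|w\|$.

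**Step 3.** Put $t=\max(0,-\langle v,H^{-1}w\rangle)/\|v\|^2$, with $t=0$ if $v=0$, and

$$\xi=\frac{1}{6a}H^{-1}(w+tv). \tag{2.4}$$

Replace $y$ by $y+\xi$, and replace $p_i$ by $p_i-\lambda_i\langle w^i,\xi\rangle$ for $i<k$.

**Step 4.** Append $w^k=w$ with the weights $p_k=1/(6a)$ and $\lambda_k=1/(8a^2)$.

**Step 5.** Using the matrix $H$ which results from Step 4, replace all $\lambda_i$, $i\le k$, simultaneously by $p_i/\|w^i\|$.

The approximate solution is

$$x^k=\frac1P\sum_{i\le k}p_iu^i,\qquad P=\sum_{i\le k}p_i. \tag{2.5}$$

If the procedure stops, we let $x^k$ and all later iterates equal the optimal point found.

Several ingredients come from earlier work. Measuring progress by a log-determinant is Vaidya's idea [20], and regularized determinants are used in [10, 15]. A tangent plane of the log-determinant also enters the potential of [15]. Our potential was suggested by the dual of the inscribed ellipsoid problem of [19]. Step 5 is one step of the Cohen-Peng iteration for $\ell_1$ Lewis weights [4], and we use their contraction argument.

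When all constraints are equations, $s^k=H^{-1}g$ and $v=0$, so everything outside (1.4) is given by closed formulas. In general, the optimality conditions show that $s^k=(g-\sum_i z_iw^i)^+$, where $z\in\mathbb R^{k-1}$ is the unconstrained minimizer of

$$\Big|\Big(g-\sum_iz_iw^i\Big)^+\Big|^2+\sum_i z_i^2/\lambda_i .$$

Apart from (1.4), (2.3), the evaluation of $h$ and the average (2.5), an iteration takes $O(mk+k^3)$ operations if $H^{-1}$ is applied through the Gram matrix of the $w^i$. Arithmetic is assumed exact throughout.

## 3 The main estimate

We study the potential

$$\Phi=\ln\det H+\sum_i\sigma_i(1+2\ln\rho_i)-|y|^2, \tag{3.1}$$

which is zero at the start. We shall see that it grows by a fixed amount at each iteration, and that it can be large only if the violation at $x^k$ is small. For fixed vectors $w^i$, write $F(\lambda)=\ln\det H$.

**Lemma 3.1.** *Let $\lambda,\lambda'$ be positive vectors and let $\sigma$ correspond to $\lambda$. Then*

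$$F(\lambda)+\sum_i\sigma_i\ln\frac{\lambda_i'}{\lambda_i}\ \le\ F(\lambda')\ \le\ F(\lambda)+\sum_i\sigma_i\Big(\frac{\lambda'_i}{\lambda_i}-1\Big). \tag{3.2}$$

**Proof.** We have $\partial F/\partial\lambda_i=\sigma_i/\lambda_i$. By the Cauchy-Binet formula, $\det H$ is a polynomial in $\lambda$ with non-negative coefficients. Hence $F$ is convex in the variables $\ln\lambda_i$, which gives the left inequality. The right one follows from the concavity of $F$ in $\lambda$. □

**Lemma 3.2.** *Suppose that all $\rho_i\in[\frac9{16},\frac{25}{16}]$ before Step 5. Then this step does not decrease $\Phi$, and after it all $\rho_i\in[\frac34,\frac54]$.*

**Proof.** Mark the new values with primes. Since $\lambda_i'=\rho_i\lambda_i$, we have $\frac9{16}H\preceq H'\preceq\frac{25}{16}H$. Therefore $\rho_i'=\|w^i\|/\|w^i\|'\in[\frac34,\frac54]$.

The weights $p_i$ do not change, so $(\rho_i')^2=\rho_i\sigma_i/\sigma_i'$. Put $\lambda_i''=\lambda_i\sigma_i'/\sigma_i$; then $\lambda''_i/\lambda'_i=(\rho_i')^{-2}$. The left inequality of (3.2) at $\lambda'$ and the right one at $\lambda$ give

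$$F(\lambda')-2\sum_i\sigma_i'\ln\rho_i'\le F(\lambda'')\le F(\lambda)+\sum_i(\sigma_i'-\sigma_i).$$

Consequently,

$$F(\lambda')+\sum_i\sigma_i'(1+2\ln\rho_i')\ge2F(\lambda')-F(\lambda)+\sum_i\sigma_i\ge F(\lambda)+\sum_i\sigma_i(1+2\ln\rho_i),$$

where the last step is the left inequality of (3.2) at $\lambda$. □

Let $S^*=\{z:\ \langle z,s\rangle\ge0\text{ for all }s\in S\}$.

**Lemma 3.3.** *After each completed iteration all weights are positive, and*

$$\tfrac34\le\rho_i\le\tfrac54\ \text{ for all } i,\qquad y-\sum_ip_iw^i\in S^*. \tag{3.3}$$

*Each completed iteration increases $\Phi$ by at least $1/7$.*

**Proof.** Relations (3.3) hold at the start. Assume that they hold before iteration $k$.

*The direction $\xi$.* The optimality conditions for (2.3) are $v\in S^*$ and $\langle v,s^k\rangle=0$. The choice of $t$ gives $\|w+tv\|\le a$ and $\langle v,H^{-1}(w+tv)\rangle\ge0$. Since $g=Hs^k-v$ and $\langle s^k,w\rangle\le0$,

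$$6a\langle g,\xi\rangle=\langle s^k,w\rangle-\langle v,H^{-1}(w+tv)\rangle\le0. \tag{3.4}$$

Moreover,

$$|\xi|^2+\sum_{i<k}\lambda_i\langle w^i,\xi\rangle^2=\langle\xi,H\xi\rangle\le\tfrac1{36}. \tag{3.5}$$

Steps 3 and 4 change $y-\sum_ip_iw^i$ by $H\xi-w/(6a)=tv/(6a)\in S^*$, and Step 5 leaves it unchanged. This proves the inclusion in (3.3).

*Step 3.* Here $H$ and the $\sigma_i$ stay fixed. Both $p_i$ and $\rho_i$ are multiplied by $1-\eta_i$, where $\eta_i=\lambda_i\langle w^i,\xi\rangle/p_i$. By (3.5) and the Cauchy-Schwarz inequality,

$$|\rho_i\eta_i|=\frac{|\langle w^i,\xi\rangle|}{\|w^i\|}\le\frac16 .$$

Thus $|\eta_i|\le\frac29$, the weights remain positive, and the new $\rho_i$ lie in $[\frac7{12},\frac{17}{12}]$. In terms of the values before the step,

$$\sigma_i\eta_i=\rho_i^{-2}p_i\langle w^i,\xi\rangle,\qquad \sigma_i\eta_i^2=\rho_i^{-2}\lambda_i\langle w^i,\xi\rangle^2\le\tfrac{16}9\lambda_i\langle w^i,\xi\rangle^2 .$$

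For $|\eta|\le\frac29$ one has $2\ln(1-\eta)\ge-2\eta-\eta^2/(1-|\eta|)\ge-2\eta-\frac97\eta^2$. By (3.4) and (3.5), the change of $\Phi$ is

$$2\sum_i\sigma_i\ln(1-\eta_i)-2\langle y,\xi\rangle-|\xi|^2\ \ge\ -2\langle g,\xi\rangle-\tfrac{16}7\langle\xi,H\xi\rangle\ \ge\ -\tfrac4{63}. \tag{3.6}$$

*Step 4.* The determinant is multiplied by $1+\lambda_ka^2=\frac98$. By the Sherman-Morrison formula, the new index has $\sigma_k=\frac19$ and $\rho_k=\sqrt2$, so it contributes $(1+\ln2)/9$ to the sum in (3.1). For $i<k$, the number $\|w^i\|^2$ is multiplied by $1-b_i$, where, in terms of the values before this step,

$$b_i=\frac{\langle w^i,H^{-1}w\rangle^2}{9a^2\|w^i\|^2}\in\Big[0,\frac19\Big],\qquad \sum_{i<k}\sigma_ib_i=\frac{\langle H^{-1}w,(H-I)H^{-1}w\rangle}{9a^2}\le\frac19 .$$

The $i$th term of the sum in (3.1) becomes

$$\sigma_i(1-b_i)\big(1+2\ln\rho_i-\ln(1-b_i)\big)\ \ge\ \sigma_i(1+2\ln\rho_i)-\sigma_ib_i(b_i+2\ln\rho_i),$$

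because $-\ln(1-b_i)\ge b_i$. The old terms therefore lose at most $\frac19\big(\frac19+2\ln\frac{17}{12}\big)$ in total. After the step, all $\rho_i$, $i\le k$, lie in

$$\Big[\tfrac7{12},\ \tfrac{17}{12}\sqrt{\tfrac98}\,\Big]\subset\Big[\tfrac9{16},\tfrac{25}{16}\Big].$$

*Step 5.* By Lemma 3.2, the bounds on $\rho_i$ in (3.3) are restored and $\Phi$ does not decrease.

Altogether $\Phi$ grows by at least

$$\ln\frac98+\frac{1+\ln2}9-\frac4{63}-\frac19\Big(\frac19+2\ln\frac{17}{12}\Big)>0.117+0.188-0.064-0.090>\frac17 .\qquad\square$$

These lemmas lead to the main result.

**Theorem 3.4.** *Under the assumptions of section 1, the procedure of section 2 gives $x^k\in X$ and $f(x^k)\le f^*$ for all $k\ge1$. For every $\epsilon>0$,*

$$|h^+(x^k)|\ge\epsilon\quad\Longrightarrow\quad k\le7\,\Gamma(h(X),\epsilon). \tag{3.7}$$

*In particular, all accumulation points of $\{x^k\}$ solve (1.1)-(1.3).*

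**Proof.** Since (1.4) is a relaxation, $f(u^i)\le f^*$, and the first assertion follows by convexity.

Let $|h^+(x^k)|\ge\epsilon$. Then $k$ iterations have been completed. Convexity gives $\sum_ip_iw^i-Ph(x^k)\in S^*$, so $y-Ph(x^k)\in S^*$ by (3.3). Taking the scalar product with $h^+(x^k)\in S$, we get $P|h^+(x^k)|^2\le\langle y,h^+(x^k)\rangle$. Hence $P\epsilon\le|y|$.

Put $\hat\lambda_i=p_i/(P\epsilon^2)$. From $p_i^2=\rho_i^2\lambda_i\sigma_i$ and $z\ge1+\ln z$ we obtain

$$|y|^2\ge P^2\epsilon^2=\sum_i\frac{p_i^2}{\hat\lambda_i}\ge\sum_i\sigma_i\Big(1+2\ln\rho_i-\ln\frac{\hat\lambda_i}{\lambda_i}\Big).$$

Lemmas 3.3 and 3.1 now yield

$$\frac k7\le\Phi\le F(\lambda)+\sum_i\sigma_i\ln\frac{\hat\lambda_i}{\lambda_i}\le F(\hat\lambda)\le\Gamma(h(X),\epsilon),$$

where the last inequality is (1.6) with $\theta_i=p_i/P$. This proves (3.7). As $\Gamma$ is finite, $h^+(x^k)\to0$, and the last assertion follows by continuity. □

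## 4 Rate of convergence and complexity

Let $d_r$ be the Kolmogorov width of $h(X)$. This is the infimum of all $\delta$ such that $h(X)$ lies within distance $\delta$ of a linear subspace of dimension at most $r$. Consider a matrix $\sum_i\theta_iw^i(w^i)^T$ from (1.6), with $w^i\in h(X)$ and eigenvalues $\mu_1\ge\mu_2\ge\dots$. The variational description of sums of eigenvalues gives

$$\sum_i\mu_i\le K,\qquad\sum_{i>r}\mu_i\le d_r^2 . \tag{4.1}$$

**Theorem 4.1.** *Let $\{x^k\}$ be generated by the procedure of section 2.*

*(i) If $h(X)$ lies in a linear subspace of dimension $r\ge1$, then*

$$|h^+(x^k)|^2\le\frac{K}{r\,(e^{k/(7r)}-1)}. \tag{4.2}$$

*(ii) If $d_r\le B(r+1)^{-\alpha}$ for all $r\ge0$, where $\alpha>0$, then*

$$|h^+(x^k)|\le c_\alpha B\,k^{-1/2-\alpha}, \tag{4.3}$$

*with $c_\alpha$ depending only on $\alpha$.*

*(iii) If $L$ is the Euclidean Lipschitz constant of $h$ on $X$ and $R$ is the diameter of $X$, then*

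$$|h^+(x^k)|\le c_{1/n}\max(\sqrt K,6LR)\,k^{-1/2-1/n}. \tag{4.4}$$

**Proof.** We may assume that $\epsilon=|h^+(x^k)|>0$.

(i) At most $r$ eigenvalues are non-zero. The concavity of the logarithm gives $\Gamma(h(X),\epsilon)\le r\ln(1+K/(r\epsilon^2))$. Substitution in (3.7) yields (4.2).

(ii) Put $\beta=1+2\alpha$. Taking $r=\lfloor i/2\rfloor$ in (4.1), we get $\mu_i\le d_r^2/(i-r)\le B^2(i/2)^{-\beta}$. Therefore

$$\Gamma(h(X),\epsilon)\le\int_0^\infty\ln\Big(1+\frac{B^2}{\epsilon^2}\Big(\frac t2\Big)^{-\beta}\Big)dt=2J\Big(\frac B\epsilon\Big)^{2/\beta},$$

where $J=\int_0^\infty\ln(1+t^{-\beta})\,dt<\infty$. Now (3.7) gives (4.3) with $c_\alpha=(14J)^{\beta/2}$.

(iii) By comparison of volumes, for $0<\delta\le R$ the set $X$ is covered by at most $(3R/\delta)^n$ balls of radius $\delta$ centered in $X$. For $\delta\ge R$ one ball suffices. The values of $h$ at the centers span a subspace which approximates $h(X)$ within $L\delta$. Hence $d_r\le3LRr^{-1/n}\le6LR(r+1)^{-1/n}$ for $r\ge1$. Since $d_0=\sqrt K$, part (ii) applies with $\alpha=1/n$. □

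Estimate (4.2) always holds with $r=m$. Its right side never exceeds $7K/k$, and it is below the bound in (1.5) for $k\ge16r$. For polynomial constraints of degree at most $d$, one can take $r\le\binom{n+d}{d}$, however many constraints there are.

Estimate (4.4) also applies to every problem (1.1)-(1.3), because finite convex functions are Lipschitz on compact sets. The number of constraints enters it only through $K$ and $L$. Exponents of this type are known for the existence of $k$-term approximations [12].

Consider a linear program with $m$ equations and a box $X$, as in [6, section 7]. Subproblem (1.4) is then a continuous knapsack problem. Accuracy $\epsilon$ is reached after

$$k\le7m\ln\big(1+K/(m\epsilon^2)\big)+1$$

iterations, each costing $O(mn+n\log n+km^2+m^3)$ operations. The total is polynomial in $m$, $n$ and $\ln(1+K/\epsilon^2)$, whereas the count in [6] is proportional to $K/\epsilon^2$.

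## 5 The lower estimate

In this section and the next, $W\subset\mathbb R^m$ is a non-empty convex compact set with $W=-W$, and $K=\max_{w\in W}|w|^2$. Passing from a compact set to its symmetric convex hull does not change $\Gamma$. Indeed, $ww^T\preceq\sum_i\theta_iw^i(w^i)^T$ whenever $w=\sum_i\pm\theta_iw^i$ with weights as in (1.6).

Fix $m_1$, and let $\mathcal P(W)$ be the class of problems (1.1)-(1.3), in any number of variables, with $h(X)\subset W$. A *$q$-aggregation method* is a deterministic rule of the following kind.

- It knows $W$, $X$, $m_1$ and the required accuracy.
- At step $k$ it chooses $s^{k,1},\dots,s^{k,q}\in S$. It receives a minimizer $u^k$ of $f$ over $X$ subject to $\langle s^{k,l},h(u)\rangle\le0$, $l=1,\dots,q$, together with $f(u^k)$ and $h(u^k)$. If $m_1=0$, it may impose the constraints with $l\ge2$ as equations.
- It has no other access to $f$ and $h$, and it may output any point $x\in X$.

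Let $N_q(W,\epsilon)$ be the least $N\ge1$ for which some such method guarantees $|h^+(x)|\le\epsilon$ after $N$ steps, for all problems in $\mathcal P(W)$ and whichever minimizers are returned.

We use three classical facts.

- **(F1)** One-dimensional marginals of a log-concave density are log-concave. If $Z$ has a log-concave density on $\mathbb R$, mean zero and variance $\varsigma^2$, then $\Pr(Z\ge0)\ge1/e$ and the density is at most $1/\varsigma$ [11, section 5].
- **(F2)** A distribution in $\mathbb R^r$ with covariance $C$ has differential entropy at most $\frac12\ln((2\pi e)^r\det C)$.
- **(F3)** A convex body $Q\subset\mathbb R^r$ satisfies $\operatorname{vol}(Q-Q)\le\binom{2r}{r}\operatorname{vol}Q\le4^r\operatorname{vol}Q$ [17].

The next lemma builds the problem while the method runs, in the manner of the resisting oracles of [14].

**Lemma 5.1.** *Let a $q$-aggregation method making $N\ge1$ steps be given. Let $\tau>0$, and let $\nu$ be a probability measure with a log-concave density on a subspace $Y\subset\mathbb R^m$. Then there is a closed convex set $V\subset Y$ with $\nu(V)\ge e^{-2N}$ such that the mean $c$ and the covariance $C$ of $\nu$ conditioned on $V$ have at least one of the following properties.*

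*(a) For some subspace $E\subset\mathbb R^m$ with $\dim E\le q$, one has $\langle w,Cw\rangle\le25\tau^2$ for all $w\in W\cap Y\cap E^\perp$.*

*(b) For some linear program in $\mathcal P(W)$ with $h(X)\subset Y$, and some choice of minimizers, the output $x$ satisfies $\langle c,h(x)\rangle>\tau$.*

**Proof.** Let $X$ be the unit simplex in $\mathbb R^{N+12}$, with vertices $e_i$. We take

$$f(x)=\sum_i\gamma_ix_i,\qquad h(x)=\sum_ix_ia^i,$$

and fix $\gamma_k$ and $a^k$ at step $k$. Start with $V_0=Y$.

*The columns.* At step $k$, let $c$ and $C$ correspond to $V_{k-1}$, and let $E$ be spanned by $c,s^{k,2},\dots,s^{k,q}$. If (a) holds for this $E$, take $V=V_{k-1}$ and end the construction. Otherwise choose $a^k\in W\cap Y\cap E^\perp$ with $\langle a^k,Ca^k\rangle>25\tau^2$. By symmetry we may assume $\langle s^{k,1},a^k\rangle\le0$. Put

$$V_k=\{z\in V_{k-1}:\ \langle z,a^k\rangle\ge1.1\,\tau\}.$$

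Under $\nu$ conditioned on $V_{k-1}$, the variable $\langle z,a^k\rangle$ is log-concave, with mean zero and standard deviation above $5\tau$. By (F1),

$$\nu(V_k)\ge(1/e-0.22)\,\nu(V_{k-1})\ge e^{-2}\nu(V_{k-1}).$$

Thus every set constructed has measure at least $e^{-2N}$.

*The costs and the answers.* Once $\gamma_k$ is fixed, consider the $k$th subproblem restricted to $\operatorname{conv}\{e_1,\dots,e_k\}$. It is feasible, since $e_k$ satisfies its constraints. Return one of its solutions as $u^k$, and let $f_k=f(u^k)$. By linear programming duality there is a linear combination $\pi^k$ of the $s^{k,l}$ such that $\langle\pi^k,h(u)\rangle\le0$ whenever $u$ satisfies the surrogate constraints, and

$$\gamma_i+\langle\pi^k,a^i\rangle\ge f_k\qquad\text{for } i\le k. \tag{5.1}$$

We choose the costs successively by

$$\gamma_1=0,\qquad \gamma_i=\max_{k<i,\ k\le N}\big(f_k+|\pi^k|\sqrt K\big),\quad i=2,\dots,N+12 .$$

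Then (5.1) also holds for all $i>k$, whichever columns from $W$ are chosen later. Hence $u^k$ solves the $k$th subproblem over the whole of $X$.

*The remaining columns.* Suppose that all $N$ steps are made and the output is $x$. One of its last twelve coordinates, say $x_j$, is at most $1/12$. Put $a^j=0$, and let the other eleven remaining columns equal $a^1$. Then $e_j$ is feasible and $h(X)\subset W\cap Y$. Take $V=V_N$. Its conditional mean $c$ belongs to $V_N$, so

$$\langle c,h(x)\rangle\ge1.1\,\tau\,(1-x_j)>\tau .$$

This is (b). □

**Theorem 5.2.** *For every symmetric convex compact $W$, every $m_1\in\{0,\dots,m\}$ and every $\epsilon>0$,*

$$\frac14\Big[\Gamma(W,140\epsilon)-\ln\Big(1+\frac K{\epsilon^2}\Big)\Big]\ \le\ N_1(W,\epsilon)\ \le\ 7\,\Gamma(W,\epsilon)+1. \tag{5.2}$$

*The lower bound holds already for linear programs over a simplex.*

**Proof.** The upper bound follows from Theorem 3.4. For the lower bound, take a method which guarantees accuracy $\epsilon$ in $N$ steps. We first estimate the Gram determinant $G$ of arbitrary linearly independent vectors $w^1,\dots,w^r\in W$.

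Let $Y$ be their span, and let $Q$ be the orthogonal projection onto $Y$ of $\{s\in S:|s|\le1\}$. Splitting a vector into its positive and negative parts shows that $Q-Q$ contains the unit ball of $Y$. The squared volume of that ball is at least $\pi^r/r!$, by the log-convexity of Euler's gamma function. So (F3) gives

$$(\operatorname{vol}Q)^2\ge16^{-r}\pi^r/r! .$$

Apply Lemma 5.1 with $\tau=\epsilon$ and with $\nu$ uniform on $Q$. The mean $c\in Q$ is the projection of some $s\in S$ with $|s|\le1$. Property (b) would give

$$|h^+(x)|\ge\langle s,h(x)\rangle=\langle c,h(x)\rangle>\epsilon,$$

which is impossible. Thus (a) holds, with $E$ spanned by a single vector $z$, possibly zero. Applying (F2) to the uniform distribution on $V\cap Q$, we obtain

$$\det C\ge(2\pi e)^{-r}e^{-4N}(\operatorname{vol}Q)^2\ge\frac{e^{-4N}}{(32e)^r\,r!}, \tag{5.3}$$

where $C$ is regarded as an operator on $Y$.

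Renumber the vectors so that $|\langle w^1,z\rangle|$ is largest. For $j\ge2$ choose $t_j\in[-1,1]$ such that $\tilde w^j=w^j-t_jw^1$ is orthogonal to $z$. Then $\tilde w^j/2\in W\cap Y\cap E^\perp$, so $\langle\tilde w^j,C\tilde w^j\rangle\le100\epsilon^2$. Also $\langle w^1,Cw^1\rangle\le K$, since $Q$ lies in the unit ball. The family $w^1,\tilde w^2,\dots,\tilde w^r$ has Gram determinant $G$. Hadamard's inequality for the scalar product $\langle\cdot,C\,\cdot\rangle$ gives $G\det C\le K(100\epsilon^2)^{r-1}$. With (5.3), this yields

$$G\le r!\,e^{4N}\,\frac{K}{100\epsilon^2}\,(3200\,e\,\epsilon^2)^r. \tag{5.4}$$

The same bound is trivial for linearly dependent vectors.

Now take any family and weights as in (1.6). For a set $J$ of indices, let $G_J$ be the corresponding Gram determinant. The Cauchy-Binet formula reads

$$\det\Big(I+(140\epsilon)^{-2}\sum_i\theta_iw^i(w^i)^T\Big)=1+\sum_{r\ge1}(140\epsilon)^{-2r}\sum_{|J|=r}G_J\prod_{i\in J}\theta_i .$$

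We have $\sum_{|J|=r}\prod_{i\in J}\theta_i\le1/r!$ and $3200e/140^2<1/2$. By (5.4), the right side is at most $e^{4N}(1+K/\epsilon^2)$. Taking logarithms and the supremum completes the proof. □

The factor 140 affects only the constants, because $\ln(1+t^2z)\le t^2\ln(1+z)$ for $z\ge0$ and $t\ge1$ implies

$$\Gamma(W,\epsilon)\le t^2\,\Gamma(W,t\epsilon),\qquad t\ge1. \tag{5.5}$$

Thus, whenever $\Gamma(W,140\epsilon)\ge2\ln(1+K/\epsilon^2)$, the procedure of section 2 is within an absolute factor of the best 1-aggregation method designed for that particular $W$ and $\epsilon$.

As an example, let $W=\operatorname{conv}\{\pm i^{-\alpha}e_i:\ i\le m\}$. Its widths are at most $(r+1)^{-\alpha}$. Equal weights on the first $j$ generators give $\Gamma(W,140\epsilon)\ge j\ln2$ for $j\le\min(m,(140\epsilon)^{-2/(1+2\alpha)})$. Hence no 1-aggregation method improves the exponent in (4.3) uniformly in $m$.

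## 6 Several surrogate constraints

We now ask how much is gained by keeping $q$ surrogate constraints in each subproblem. In this section (1.2) consists of linear equations, that is, $m_1=0$. Define

$$\Gamma_q(W,\epsilon)=\inf_{\dim E\le q}\Gamma(W\cap E^\perp,\epsilon),$$

where $E$ runs over linear subspaces of $\mathbb R^m$. Consecutive members of this family are close to each other.

**Lemma 6.1.** *For $q\ge1$ one has $\Gamma_{q-1}(W,2\epsilon)\le\Gamma_q(W,\epsilon)+\ln(1+K/\epsilon^2)$.*

**Proof.** Write a subspace of dimension at most $q$ as $E=E_0+\mathbb Rz$ with $\dim E_0\le q-1$. Put $W_0=W\cap E_0^\perp$. It suffices to show that

$$\Gamma(W_0,2\epsilon)\le\Gamma(W\cap E^\perp,\epsilon)+\ln(1+K/\epsilon^2).$$

This is clear if $z\perp W_0$. Otherwise let $w^*$ maximize $\langle w,z\rangle$ over $W_0$. For $w^i\in W_0$ put

$$\tilde w^i=\frac12\Big(w^i-\frac{\langle w^i,z\rangle}{\langle w^*,z\rangle}w^*\Big)\in W\cap E^\perp .$$

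Let $M=(2\epsilon)^{-2}\sum_i\theta_iw^i(w^i)^T$ and $\tilde M=\epsilon^{-2}\sum_i\theta_i\tilde w^i(\tilde w^i)^T$. If $\Pi$ is the orthogonal projection onto $(w^*)^\perp$, then $\Pi M\Pi=\Pi\tilde M\Pi$. Fischer's determinant inequality gives

$$\det(I+M)\le(1+K/\epsilon^2)\det(I+\Pi\tilde M\Pi)\le(1+K/\epsilon^2)\det(I+\tilde M).\qquad\square$$

**Theorem 6.2.** *Let $m_1=0$. For every symmetric convex compact $W$, every $q\ge1$ and every $\epsilon>0$,*

$$\tfrac15\,\Gamma_q(W,10\epsilon)\ \le\ N_q(W,\epsilon)\ \le\ 7\,\Gamma_{q-1}(W,\epsilon)+1. \tag{6.1}$$

*The left side is at least $\frac15\big[\Gamma_{q-1}(W,20\epsilon)-\ln(1+K/\epsilon^2)\big]$.*

**Proof.** Fix $E$ with $\dim E\le q-1$, and run the procedure of section 2 with $X$ replaced by $\{x\in X:h(x)\perp E\}$. This set is described by at most $q-1$ surrogate equations, and the feasible set of the problem is unchanged. The constraint values now lie in $W\cap E^\perp$. Theorem 3.4 and the infimum over $E$ give the upper bound.

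For the lower bound, take a method which guarantees accuracy $\epsilon$ in $N$ steps. Apply Lemma 5.1 with $Y=\mathbb R^m$, the standard Gaussian measure $\nu$, and $\tau=2\epsilon\sqrt N$. The measure $\nu$ conditioned on $V$ has entropy

$$\ln\nu(V)+\tfrac m2\ln(2\pi)+\tfrac12\big(|c|^2+\operatorname{tr}C\big).$$

Hence (F2) gives

$$|c|^2+\big(\operatorname{tr}C-m-\ln\det C\big)\le-2\ln\nu(V)\le4N. \tag{6.2}$$

The expression in parentheses is non-negative, so $|c|\le2\sqrt N$. Property (b) would then imply $|h(x)|>\epsilon$. Therefore (a) holds for some $E$.

Let $M=(10\epsilon)^{-2}\sum_i\theta_iw^i(w^i)^T$ with $w^i\in W\cap E^\perp$. By (a), $\operatorname{tr}(MC)\le25\tau^2/(10\epsilon)^2=N$. The matrix $(I+M)C$ has positive eigenvalues, so $\ln\det((I+M)C)\le\operatorname{tr}((I+M)C)-m$. Together with (6.2), this gives

$$\ln\det(I+M)\le\operatorname{tr}(MC)+\big(\operatorname{tr}C-m-\ln\det C\big)\le5N .$$

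This proves (6.1). The last assertion follows from Lemma 6.1. □

So, up to absolute constants and one additive logarithm, the best use of $q$ surrogate constraints is to select $q-1$ of them once, from the knowledge of $W$, and to update only the remaining one.

If $W$ is a ball and $q<m$, then

$$\Gamma_q(W,\epsilon)=(m-q)\ln\Big(1+\frac{K}{(m-q)\epsilon^2}\Big).$$

In this case (6.1) and (5.5) show that even $m/2$ surrogate constraints per subproblem save at most an absolute factor over a single one.

## 7 The dual viewpoint

No multipliers were needed for the upper bounds. When they exist, the same rates hold for the dual values, whose convergence was proved without a rate in [6, Theorem 8.2] for the original procedure. For $\pi\in S$ let

$$D(\pi)=\min_{x\in X}\big[f(x)+\langle\pi,h(x)\rangle\big].$$

**Theorem 7.1.** *Consider the procedure of section 2 after $k$ completed iterations. Assume that $D(\pi^*)=f^*$ for some $\pi^*\in S$. Assume also that each subproblem has a multiplier, that is, a number $\kappa_i\ge0$ with $D(\kappa_is^i)=f(u^i)$. Put $\bar\pi^k=P^{-1}\sum_{i\le k}p_i\kappa_is^i$. Then*

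$$f^*-|\pi^*|\,|h^+(x^k)|\le f(x^k)\le D(\bar\pi^k)\le f^* .$$

**Proof.** The first inequality follows from

$$f^*=D(\pi^*)\le f(x^k)+\langle\pi^*,h(x^k)\rangle\le f(x^k)+|\pi^*|\,|h^+(x^k)| .$$

The convexity of $f$ and the concavity of $D$ give

$$f(x^k)\le\frac1P\sum_ip_if(u^i)=\frac1P\sum_ip_iD(\kappa_is^i)\le D(\bar\pi^k).$$

The last inequality of the theorem is weak duality. □

Under these assumptions, each bound on $|h^+(x^k)|$ from Theorem 4.1, multiplied by $|\pi^*|$, bounds both $f^*-f(x^k)$ and $f^*-D(\bar\pi^k)$.
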